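# EXACT RECURSIVE MONTE CARLO FILTERS: SHARP THRESHOLDS UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

The particles of a recursive Monte Carlo filter are only approximately a sample from the filter distribution. We ask whether they can be exactly an i.i.d. sample from it, if the filter remembers nothing but its particles and their number is random with a law that does not depend on the observations. We assume that the transition densities lie between two known multiples of a reference density, with ratio $\gamma$, and we allow arbitrary likelihoods. For $\gamma>1/2$, an explicit accept–reject filter is exact. It delivers $N$ particles per step, independently over time, from a population of mean size $N\gamma/(2\gamma-1)$, and there is a model in which this mean is optimal. For every $\gamma<1/2$ there is a model with no exact filter, however large the samples. Exactness is restored for all $\gamma$ if the observations are processed in blocks. The shortest block length that works for all models is asymptotic to $(4\gamma)^{-1}\log(1/\gamma)$ as $\gamma\to0$. This last result disregards computing time. With blocks asymptotically four times as long, the expected number of draws and density evaluations per particle is polynomial in $1/\gamma$.

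## 1. State space models and exact samples.

We consider hidden states $(X_t)$ in a Polish space $E$ and observations $(Y_t)$, specified by two ingredients:

*States*: $(X_t)$ is a Markov chain with initial density $a_0$ and transition densities $a_t(x,\cdot)$ with respect to a measure $\mu$.

*Observations*: Given the states, the $Y_t$ are independent, and $Y_t$ has density $b_t(X_t,\cdot)$.

The observed values are held fixed, and we write $b_t(x)$ for the likelihood $b_t(x,y_t)$. The filter distribution $f_t$ is the law of $X_t$ given $y_1,\dots,y_t$. Throughout, we assume conditions (19) and (20) of Künsch [14]: there are known densities $h_t$ and constants $0<c_a<C_a<\infty$ such that

$$c_a h_t(z)\le a_t(x,z)\le C_a h_t(z),\tag{1}$$

$$0<\int h_t b_t\,d\mu<\infty. \tag{2}$$

We call $\gamma=c_a/C_a$ the *mixing ratio*.

A recursive Monte Carlo filter [10] turns a sample that approximates $f_{t-1}$ into one that approximates $f_t$. Under strong mixing its error is bounded uniformly in time [6, 14, 16]. In the accept–reject version [11, 14] every draw is exact for its target, and the error arises only because a particle may be the parent of several proposals. If each parent of an exact sample makes one proposal, as in the first round of the balanced sampling in [14], Section 3.1.2, then the accepted values are again an exact sample. But such a population can only shrink. Our question is whether an exact sample can sustain itself forever.

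Perfect simulation for state space models has been studied in [2, 7, 15, 20]. Under regularity conditions, a hidden path of length $T$ can be drawn at expected cost $O(T^2)$ by regeneration [15] and $O(T^3)$ by ensemble rejection sampling [7]. These methods go back to past observations for every new draw. Lower bounds for approximate particle methods that cannot look ahead are given in [9]. To our knowledge, the existence of a filter whose whole memory is an exact sample has not been studied. A single update of such a filter is a Bernoulli factory problem [12, 18], with the restriction that the number of inputs is fixed before the function to be simulated is revealed. It is also an exact relative of sample amplification [3].

Section 2 defines exact filters and reduces their construction to a bound on the number of old particles consumed per new one. Section 3 gives two algorithms. The first works one observation at a time and needs $\gamma>1/2$ (Theorem 1). The second works with blocks of observations and applies to every $\gamma$ (Theorem 2).

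Section 4 shows that the first algorithm is optimal in the worst case over models, both in its range of $\gamma$ and in its mean sample size (Theorem 3). It then determines the shortest possible block length to leading order (Theorem 4). In [14], the expansion caused by Bayes' formula spoils the stepwise error analysis, and the remedy is to analyze several steps together. For exact filters, the same expansion forces the algorithm itself to take several steps together.

## 2. Recursions and exact filters.

2.1. *The filter recursion.* Put

$$k_t(x,z)=\frac{a_t(x,z)}{C_ah_t(z)}\in[\gamma,1],\qquad g_t(dz)\propto h_t(z)b_t(z)\,d\mu(z),$$

with $k_t(x,z)=1$ where $h_t(z)=0$. If $b_t$ is bounded, the probability measure $g_t$ can be sampled by accept–reject with proposal $h_t$. For a function of two variables we write $k(f,z)=\int k(x,z)f(dx)$. Then $f_t=\Phi_t(f_{t-1})$, where

$$\Phi_t(f)(dz)\propto k_t(f,z)\,g_t(dz). \tag{3}$$

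When we discuss a block of $L$ steps, we number its times $1,\dots,L$ and put $\Phi=\Phi_L\circ\cdots\circ\Phi_1$. Define the path distributions

$$\pi(dz_{1:L})\propto g_1(dz_1)\prod_{s=2}^Lk_s(z_{s-1},z_s)g_s(dz_s),\qquad
\Pi_f(dz_{0:L})\propto f(dz_0)k_1(z_0,z_1)\pi(dz_{1:L}). \tag{4}$$

The last marginal of $\Pi_f$ is $\Phi(f)$.

For positive functions that are bounded away from zero and infinity, let

$$d(v,v')=\sup_{z,z'}\log\frac{v(z)v'(z')}{v(z')v'(z)}$$

be Hilbert's projective distance. Birkhoff's theorem [5] states that, for any $k$ with values in $[\gamma,1]$ and any finite measure $\nu\ne0$,

$$d\Big(\int v(x)k(x,\cdot)\nu(dx),\int v'(x)k(x,\cdot)\nu(dx)\Big)\le\tau\, d(v,v'),\qquad \tau=\frac{1-\gamma}{1+\gamma}. \tag{5}$$

Note that $\tau\le e^{-2\gamma}$ and $1-\tau\ge\gamma$.

2.2. *Exact filters.* By a *model* we mean the densities $a_t$, together with the quantities in (1). An *exact filter with period $L$* is a sequence of samples $S_t=(x_{1,t},\dots,x_{N_t,t})$, $t=0,L,2L,\dots$, with finite random sizes $N_t\ge1$. It must have the following properties for every sequence of likelihoods satisfying (2).

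(E1) $S_{t+L}$ is generated from $S_t$ by a Markov kernel. The kernel may depend on $t$, on the model and on $b_{t+1},\dots,b_{t+L}$, but not on the other likelihoods.

(E2) The law of $N_t$ does not depend on the likelihoods.

(E3) Given $N_t$, the particles $x_{j,t}$ are i.i.d. with distribution $f_t$.

The usual filters with a fixed sample size satisfy (E1) and (E2) with $L=1$. Without a condition like (E2), the integer $N_t$ could be used to record past observations. We show in Section 4.2 that $N_t$ cannot in general be bounded, so some randomness is unavoidable.

The filter *releases $N$ particles* if $N_t\ge N$ and the kernel in (E1) ignores the first $N$ particles. By (E3) these are independent of the rest of $S_t$, and hence of all later samples. The released samples at different times are therefore independent.

2.3. *From updates to filters.* Fix a block and $m\ge1$. An *exact update with demand $p(m,\cdot)$* is a family of Markov kernels $T_{m,n}$ from $E^n$ to $E^m$ such that

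$$\sum_{n\ge0}p(m,n)\,f^{\otimes n}T_{m,n}=\Phi(f)^{\otimes m}\qquad\text{for all } f. \tag{6}$$

The kernels may depend on the block and its likelihoods. The probability distribution $p(m,\cdot)$ may not.

We obtain such updates as follows. Suppose that a procedure reads i.i.d. inputs from $f$ and returns a draw from $\Phi(f)^{\otimes m}$. Suppose that it reads at most $J(\omega)$ inputs, where $\omega$ is its auxiliary randomness, and that $J$ is stochastically dominated by a variable $K$ with a fixed law. Couple $\omega$ and $K$ so that $J(\omega)\le K$, and let $T_{m,n}$ run the procedure with $\omega$ drawn conditionally on $K=n$. Then (6) holds, and the demand is the law of $K$.

For example, consider an accept–reject method that reads one input per proposal and whose acceptance probabilities are all at least $\gamma$. It has stopped by the time one of its uniform variables falls below $\gamma$. Thus it has a geometric demand with mean $1/\gamma$.

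LEMMA 1. *Assume that for every block and every $m\geq1$ there is an exact update, with $\sum_nn\,p(m,n)\le\theta m+C$ and $\theta<1$. Then for every $N\ge1$ there is an exact filter with period $L$ that releases $N$ particles and has $\mathbf E[N_t]\le(N+C)/(1-\theta)$.*

PROOF. Consider the Markov chain on $\{N,N+1,\dots\}$ that moves from $m$ to $N+n$ with probability $p(m,n)$. Started at $N$, its means stay below $(N+C)/(1-\theta)$. The time averages of its laws are therefore tight, and any limit point $\lambda$ is a stationary law whose mean obeys the same bound.

Draw $N_0$ from $\lambda$ and $S_0$ from $a_0$. Given $N_t=N+n$, choose $N_{t+L}=m$ with probability $\lambda(m)p(m,n)/\lambda(N+n)$, and apply $T_{m,n}$ to the last $n$ particles of $S_t$. Suppose that $N_t\sim\lambda$ and that (E3) holds at time $t$. Then the law of $S_{t+L}$, restricted to $E^m$, is

$$\sum_n\lambda(m)p(m,n)f_t^{\otimes n}T_{m,n}=\lambda(m)f_{t+L}^{\otimes m}.$$

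The lemma follows by induction. □

A subcritical family tree of requests for earlier values is a familiar device in perfect simulation [1, 8], as is the time reversal of a dominating process [13]. Here the reversal allows the filter to keep, before seeing the future observations, as many particles as it will need for them.

## 3. Algorithms for exact recursive filtering.

3.1. *Accept–reject with lists of parents.* Suppose that we are given a list of parents, possibly empty. We generate one new particle by the following *list rule*. For each parent $x$ in turn, draw $Z\sim g_t$ and accept it with probability

$$\frac{k_t(x,Z)-\gamma}{1-\gamma}.$$

Return the first accepted value. If none is accepted, return a fresh draw from $g_t$. This uses the splitting that underlies the multigamma coupler [17]; compare also Proposition 1 of [15].

LEMMA 2. *If the list has length $i\ge 0$ with probability $\gamma(1-\gamma)^i$, and its entries are i.i.d. from $f$, then the list rule returns a draw from $\Phi_t(f)$.*

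PROOF. At each stage the list is exhausted with probability $\gamma$, independently of the past. A stage therefore ends the procedure with a value in $dz$ with probability

$$\gamma g_t(dz)+(1-\gamma)\frac{k_t(f,z)-\gamma}{1-\gamma}g_t(dz)=k_t(f,z)g_t(dz).$$

The stages are i.i.d., so the claim follows from (3). □

The mean length of a list is

$$r=\frac{1-\gamma}{\gamma},$$

which is less than one iff $\gamma>1/2$. In this case the time reversal is explicit. Write $N_t=N+R_t$, where $R_t$ is the number of particles held in reserve, and put

$$\lambda(i)=\binom{i+N-1}{i}(1-r)^Nr^i,\qquad q(i,j)=\binom{i+j+N-1}{j}\gamma^{i+N}(1-\gamma)^j .$$

Draw $R_0$ from $\lambda$ and $N+R_0$ particles from $a_0$. Given $R_{t-1}=i$, proceed as follows.

1. Choose $R_t=j$ with probability $q(i,j)$.
2. Cut the $i$ reserve particles into $N+j$ consecutive lists. The vector of lengths is uniform among all vectors of nonnegative integers with sum $i$.
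3. Apply the list rule to each list. Release the first $N$ results and keep the other $j$.

THEOREM 1. *If $\gamma>1/2$, this is an exact filter with period one that releases $N$ particles, and*

$$\mathbf E[N_t]=\frac{N\gamma}{2\gamma-1}\qquad\text{for all }t.$$

*Step $t$ needs at most $R_{t-1}$ evaluations of $k_t$ and at most $R_{t-1}+N_t$ draws from $g_t$.*

PROOF. The product

$$\lambda(i)q(i,j)=\frac{(i+j+N-1)!}{i!\,j!\,(N-1)!}(1-r)^N\gamma^N(1-\gamma)^{i+j}$$

is symmetric in $i$ and $j$. Suppose that $R_{t-1}\sim\lambda$. The probability that $R_t=j$ and that the lists have given lengths $i_1,\dots,i_{N+j}$ with sum $i$ is then

$$\frac{\lambda(j)q(j,i)}{\binom{i+j+N-1}{i}}=\lambda(j)\prod_{l=1}^{N+j}\gamma(1-\gamma)^{i_l}.$$

Thus $R_t\sim\lambda$ and, given $R_t$, the lengths are i.i.d. geometric. Steps 1 and 2 do not look at the values of the particles. Hence, by induction, the entries of the lists are i.i.d. from $f_{t-1}$ given the lengths, and Lemma 2 yields (E3). Finally, $\mathbf E[N_t]=N+Nr/(1-r)=N\gamma/(2\gamma-1)$. □

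3.2. *Blocks of observations.* For smaller $\gamma$ we exploit the fact that the end of a long block hardly depends on its beginning. We count draws from the $g_s$ and evaluations of the $k_s$ as operations. The sizes and demands have a law that does not involve the observations, and we regard them as drawn in advance.

Ensemble rejection sampling, with proposals $g_s$ and incremental weights in $[\gamma,1]$, gives an exact draw from $\pi$ in $O(L^3\gamma^{-4})$ expected operations ([7], Propositions 2 and 4, with an ensemble size of order $L/\gamma^2$). To sample $\Pi_f$, we propose an input $z_0$ and a path from $\pi$, and accept with probability $k_1(z_0,z_1)$. This has mean demand $1/\gamma$. We now show how to avoid this step most of the time.

For $s=1,\dots,L$, draw $\zeta_{1,s},\dots,\zeta_{n,s}$ independently from $g_s$. Let $z_{0:L}\sim\Pi_f$ be independent of these points, and put $\zeta_{n+1,s}=z_s$. Starting from $v^0_1=1$ and $v_1=k_1(z_0,\cdot)$, define

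$$v_s^0=\sum_{j=1}^nv^0_{s-1}(\zeta_{j,s-1})k_s(\zeta_{j,s-1},\cdot),\qquad v_s=\sum_{j=1}^{n+1}v_{s-1}(\zeta_{j,s-1})k_s(\zeta_{j,s-1},\cdot).$$

Let $w^0$ and $w$ be the probability vectors with $w^0_j\propto v^0_L(\zeta_{j,L})$ for $j\le n$, $w^0_{n+1}=0$, and $w_j\propto v_L(\zeta_{j,L})$ for $j\le n+1$. Note that $w^0$ does not involve $z_{0:L}$. The first part of the next lemma is Neal's embedded hidden Markov model [19].

LEMMA 3. *If $I$ is drawn from $w$, then $\zeta_{I,L}\sim\Phi(f)$. Moreover, for all $j$,*

$$w_j\ge\Big(1-\frac{\tau^{L-1}}{\gamma}-\frac2{\gamma^3n}\Big)w^0_j .$$

PROOF. Permute the $n+1$ points at each time at random, and let $I_s$ be the new position of $z_s$. The joint law of $z_0$, the points and the positions is proportional to

$$f(dz_0)\prod_{j,s}g_s(d\zeta_{j,s})\;k_1(z_0,\zeta_{I_1,1})\prod_{s=2}^Lk_s(\zeta_{I_{s-1},s-1},\zeta_{I_s,s}).$$

Given $z_0$ and the points, $I_L$ therefore has law $w$, up to the relabeling. So $\zeta_{I,L}$ has the same law as $\zeta_{I_L,L}=z_L$.

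For the inequality, observe that $\sup v_s\le\gamma^{-1}\inf v_s$ for all $s$. Hence the last summand in the definition of $v_s$ is at most $\gamma^{-2}$ times any other summand. Together with (5), this gives

$$d(v_s,v^0_s)\le\tau\, d(v_{s-1},v^0_{s-1})+\frac1{\gamma^2n}.$$

Since $d(v_1,v_1^0)\le\log(1/\gamma)\le1/\gamma$, we obtain $d_L:=d(v_L,v^0_L)\le\tau^{L-1}/\gamma+1/(\gamma^3n)$. Finally, for $j\le n$,

$$w_j\ge\Big(1+\frac1{\gamma n}\Big)^{-1}e^{-d_L}w_j^0\ge\Big(1-d_L-\frac1{\gamma n}\Big)w^0_j. \qquad\square$$

THEOREM 2. *For every model with mixing ratio $\gamma$ and every $N\ge 1$, there is an exact filter with period $L=1+\lceil\gamma^{-1}\log(2/\gamma)\rceil$ that releases $N$ particles and has $\mathbf E[N_t]\le2N$. The expected number of operations per block is $O(N\gamma^{-9}\log(2/\gamma))$, uniformly in time and in the likelihoods.*

PROOF. Take $n=\lceil8\gamma^{-4}\rceil$. Since $\tau^{L-1}\le\gamma^2/4$, Lemma 3 gives $w\ge(1-\gamma/2)w^0$. With probability $1-\gamma/2$, draw $I$ from $w^0$, which needs no input. Otherwise generate $z_{0:L}$ and draw $I$ from the probability vector

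$$\frac{w-(1-\gamma/2)w^0}{\gamma/2}.$$

By Lemma 3, $\zeta_{I,L}\sim\Phi(f)$. The mean demand is $1/2$, and the expected number of operations is $O(Ln^2+L^3\gamma^{-4})$. Repeat this independently for each of $m$ outputs, and apply Lemma 1 with $\theta=1/2$ and $C=0$. □

We have not tried to reduce the power of $\gamma$, and this algorithm is not meant as a practical proposal for small $\gamma$. Output at every time can be obtained from $L$ copies with shifted blocks. Their initial samples come from the accept–reject sampler for $\Pi_f$ on a shorter block, with $f=a_0$.

## 4. Theoretical limits.

For an exact filter, let $\lambda_t$ be the law of $N_t$ and put $G_t(u)=\mathbf E[u^{N_t}]$. By (E2), these are the same for all likelihoods. We will use repeatedly that

$$G_t(u)\le u\quad(0\le u\le1),\qquad \lim_{u\uparrow1}G_t(u)=1. \tag{7}$$

Each negative result below needs only countably many bounded likelihoods $e_1,e_2,\dots$. After scaling them to be at most one, we can set $b(x,y)=2^{-y-1}e_y(x)$ for $y\ge1$ and put the remaining mass at $y=0$. These results thus also apply to a single time homogeneous hidden Markov model, and to filters that are exact for all of its observation sequences.

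4.1. *Updates over one step.* The list rule uses each parent for at most one new particle, which looks wasteful. We construct a model in which nothing can be gained by sharing parents. Its essential feature is that, for any given output, there is a parent that makes all of the output particles unlikely at once.

Let $E$ consist of the positive integers, the finite sets of positive integers and one further point $\partial$. Let $\mu$ be counting measure, let $a_0$ be arbitrary, and let $h$ be a strictly positive probability on $E$ with $h(\partial)=1/2$. For $z\ne\partial$, put

$$k(x,z)=\begin{cases}1,&\text{if $x$ is a set and $z$ is an integer not in $x$},\\ \gamma,&\text{otherwise},\end{cases}$$

and put

$$k(x,\partial)=1-2\sum_{z\ne\partial}(k(x,z)-\gamma)h(z).$$

Then $\gamma\le k\le1$ and $\sum_zk(x,z)h(z)=(1+\gamma)/2$. So $a(x,z)=2k(x,z)h(z)/(1+\gamma)$ is a transition density with mixing ratio $\gamma$. We call it the *set model*. Let

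$$\varphi(u)=\frac{\gamma}{1-(1-\gamma)u},$$

which is the generating function of the list length in Lemma 2.

LEMMA 4. *Consider an exact filter with period one for the set model that releases $N\ge0$ particles, where $N=0$ imposes no restriction. Then*

$$G_t(u)\le u^NG_{t+1}(\varphi(u))\qquad(t\ge1,\ 0\le u\le1). \tag{8}$$

PROOF. Fix $t$ and an integer $H\geq1$. Choose $b_{t+1}$ so that $g_{t+1}$ is uniform on $\{1,\dots,H\}$. Let $T_n(z)$ be the probability that the update returns the vector $z$ when $N_t=n$ and all $n-N$ particles that it uses are equal to $\partial$. By (E1), $T_n$ does not depend on $b_t$.

Because $a$ is strictly positive, we can make $f_t$ equal to any finitely supported distribution by the choice of $b_t$. The choice $f_t=\delta_\partial$ shows that $T_n$ is concentrated on vectors with entries in $\{1,\dots,H\}$ whenever $\lambda_t(n)>0$.

Now fix such a vector $z=(z_1,\dots,z_m)$ and a rational $\varepsilon\in(0,1)$. Let $x$ be the set of entries of $z$, and choose $b_t$ so that $f_t=(1-\varepsilon)\delta_\partial+\varepsilon\delta_x$. Then $k(f_t,z_i)=\gamma$ for every $i$, and so

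$$f_{t+1}(z_i)=\frac1H\cdot\frac{\gamma}{\gamma+\varepsilon(1-\gamma)(1-|x|/H)}.$$

Given $N_t=n$, all particles used by the update equal $\partial$ with probability $(1-\varepsilon)^{n-N}$. Since $|x|\le\min(m,H)$, properties (E2) and (E3) give

$$\sum_n\lambda_t(n)(1-\varepsilon)^{n-N}T_n(z)\le\lambda_{t+1}(m)H^{-m}\Big(\frac{\gamma}{\gamma+\varepsilon(1-\gamma)(1-m/H)^+}\Big)^m .$$

This inequality no longer involves $b_t$, so we may sum it over $z$ and $m$:

$$(1-\varepsilon)^{-N}G_t(1-\varepsilon)\le\sum_m\lambda_{t+1}(m)\Big(\frac{\gamma}{\gamma+\varepsilon(1-\gamma)(1-m/H)^+}\Big)^m .$$

As $H\to\infty$, the right side tends to $G_{t+1}(\varphi(1-\varepsilon))$ by dominated convergence. Continuity extends the result to all $u\in[0,1]$. □

THEOREM 3. *For the set model and period one, the following hold.*

(i) *If $\gamma<1/2$, there is no exact filter. If* (E1)–(E3) *are required only up to time $T$, then $\mathbf E[N_1]\ge((1-\gamma)/\gamma)^{T-1}$.*

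(ii) *An exact filter that releases $N\ge1$ particles exists iff $\gamma>1/2$. Every such filter has $\mathbf E[N_t]\ge N\gamma/(2\gamma-1)$ for all $t\ge1$.*

PROOF. Let $\varphi_j$ be the $j$th iterate of $\varphi$. By (7) and (8), $G_1(u)\le\varphi_j(u)$ for all $j$. If $\gamma<1/2$ and $u<1$, then $\varphi_j(u)$ converges to the fixed point $\gamma/(1-\gamma)<1$. This contradicts the limit in (7).

Next, divide (8) by $u^N$, subtract both sides from one, divide by $1-u$ and let $u\uparrow1$. Since $\varphi'(1)=r$, we obtain

$$\mathbf E[N_t]\ge N+r\,\mathbf E[N_{t+1}], \tag{9}$$

where both sides may be infinite. With $N=0$ and $N_T\ge1$, this completes the proof of (i). For $\gamma>1/2$, iterating (9) gives $\mathbf E[N_t]\ge N/(1-r)=N\gamma/(2\gamma-1)$, and existence follows from Theorem 1.

It remains to exclude $\gamma=1/2$ in (ii). In this case $1-\varphi_j(u)=1/(j+(1-u)^{-1})$ for $u<1$. Hence (8) implies $G_1(u)\le\prod_{j\ge0}\varphi_j(u)^N=0$, which again contradicts (7). □

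Thus the filter of Theorem 1 attains the worst-case optimal mean size exactly, for every $N$ and every $\gamma>1/2$.

4.2. *Updates over several steps.* Let $L^*(\gamma)$ be the smallest $L$ such that every model with mixing ratio $\gamma$ has an exact filter with period $L$. We know that $L^*(\gamma)=1$ for $\gamma>1/2$ and that $2\le L^*(\gamma)<\infty$ for $\gamma<1/2$. For a lower bound when $\gamma$ is small, the *two-state model* is sufficient: $E=\{1,2\}$, and the chain changes its state with probability $\gamma/(1+\gamma)$.

LEMMA 5. *If $\tau^{2L}\ge16\gamma$, the two-state model has no exact filter with period $L$.*

PROOF. One filter step acts on the odds $o=f(1)/f(2)$ by

$$o\mapsto\frac{b(1)}{b(2)}\cdot\frac{o+\gamma}{\gamma o+1}.$$

On the logarithmic scale, the derivative of this map is $\tau$ at $o=1$ and

$$\sigma=\frac{1-\gamma^2}{2(1+\gamma^2)}\ge\frac\tau2$$

at $o=\gamma$. Fix $t\in\{L,2L,\dots\}$. Choose $b_{t+1}$ so that the odds $\gamma$ are mapped to $1$, and take the other likelihoods of the block to be constant. Let $f^v$ have odds $\gamma e^v$. Every $f^v$ is equal to $f_t$ for a suitable $b_t$.

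Let $\rho(f,f')=\sum_x\sqrt{f(x)f'(x)}$ be the Hellinger affinity. By (E2) and (E3), the laws of $S_t$ under $f_t=f^0$ and $f_t=f^v$ have affinity $G_t(\rho(f^0,f^v))$. A Markov kernel cannot decrease the affinity. Therefore, by (E1),

$$G_t(\rho(f^0,f^v))\le G_{t+L}(\rho(\Phi(f^0),\Phi(f^v))). \tag{10}$$

For distributions with odds $o$ and $oe^v$, we have $1-\rho\sim ov^2/(8(1+o)^2)$ as $v\to0$. Hence

$$\lim_{v\to0}\frac{1-\rho(\Phi(f^0),\Phi(f^v))}{1-\rho(f^0,f^v)}=\frac{(1+\gamma)^2}{4\gamma}\,\sigma^2\tau^{2L-2}>\frac{\tau^{2L}}{16\gamma}\ge1 .$$

By (10), there are $\theta>1$ and $u_0\in(0,1)$, not depending on $t$, such that $G_t(1-u/\theta)\le G_{t+L}(1-u)$ for $0<u\le u_0$. It follows that

$$G_L(1-u_0\theta^{-j})\le G_{(j+1)L}(1-u_0)\le1-u_0$$

for all $j$. Letting $j\to\infty$ contradicts (7). □

The same model shows why the sizes must be random, for any $\gamma$ and $L$. If $N_t$ were bounded for some $t\ge L$, then $\mathbf P[x_{1,t+L}=1]$ would be a polynomial in $f_t(1)$. But take $b_{t+1}$ nonconstant and the other likelihoods of the block constant. Then $f_{t+L}(1)$ is a nonconstant ratio of affine functions of $f_t(1)$ with a nonconstant denominator, and this is not a polynomial.

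4.2.1. *Many outputs from few inputs.* The influence of the initial state on the end of a block is roughly of order $\tau^L$, whereas Lemma 5 involves its square. To match the square, we generate the outputs in groups that share their inputs. The next lemma does this by accept–reject with Poisson thinning, a technique known from the exact simulation of diffusions [4].

LEMMA 6. *Let $\nu$ be a probability measure, and let $\xi$ satisfy $|\xi|\le\varepsilon\le1/2$ and $\int\xi(x,z)\nu(dz)=0$ for all $x$. Let $M\ge1$ be an integer with $M\varepsilon^2\le1/2$. Assume that $A$ is a positive measurable function on $E^M$ with*

$$\Big|\sum_{i=1}^M\xi(x,z_i)\Big|\le A(z)\quad\text{for all }x,z,\qquad\int e^{2A}\,d\nu^{\otimes M}\le e^3. \tag{11}$$

*Then there is a procedure that, for every $f$, turns i.i.d. inputs from $f$ into $M$ i.i.d. draws from $(1+\xi(f,z))\nu(dz)$. It reads at most $J$ inputs, where $J$ depends only on the auxiliary randomness and $\mathbf E[J^2]\le C_1$ for an absolute constant $C_1$.*

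PROOF. The procedure works in independent rounds. A round proposes $z\in E^M$ from the law proportional to $e^Ad\nu^{\otimes M}$. It then performs $P_j$ tests of order $j$ for each $j\ge1$. Given $z$, the $P_j$ are independent Poisson variables, with mean $2A(z)$ for $j=1$ and $2M\varepsilon^j/j$ for $j\ge2$.

A test of order one reads an input $x$ and fails with probability

$$\frac{A(z)-\sum_i\xi(x,z_i)}{2A(z)}.$$

A test of order $j\ge2$ chooses $i$ uniformly from $\{1,\dots,M\}$, reads inputs $x_1,\dots,x_j$ and fails with probability

$$\frac12\Big(1+\prod_{l=1}^j\frac{-\xi(x_l,z_i)}{\varepsilon}\Big).$$

All tests use new inputs. We return the first proposal for which no test fails.

Put $\xi_i=\xi(f,z_i)$ and $B=M\sum_{j\ge2}\varepsilon^j/j\le1/2$. Given $z$, the number of failed tests is Poisson with mean

$$A(z)-\sum_i\xi_i+\sum_i\sum_{j\ge2}\frac{\varepsilon^j+(-\xi_i)^j}{j}=A(z)+B-\sum_i\log(1+\xi_i).$$

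So $z$ is accepted with probability $e^{-A(z)-B}\prod_i(1+\xi_i)$, and the returned vector has the required law.

A round without tests is always accepted. By Jensen's inequality and (11), such a round has probability

$$e^{-2B}\,\frac{\int e^{-A}d\nu^{\otimes M}}{\int e^{A}d\nu^{\otimes M}}\ge e^{-1}\Big(\int e^Ad\nu^{\otimes M}\Big)^{-2}\ge e^{-4}.$$

A round reads $J'=\sum_jjP_j$ inputs. Since $2A+4A^2\le8e^A$, condition (11) gives $\mathbf E[P_1^2]\le8e^3$. The sum over $j\ge2$ has mean at most $2$ and variance at most $6$. Thus $\|J'\|_2$ is bounded by an absolute constant.

Let $J$ be the total of $J'$ over all rounds before the first one without tests. It does not depend on the inputs, and Minkowski's inequality gives

$$\|J\|_2\le\|J'\|_2\sum_{i\ge0}(1-e^{-4})^{i/2}. \qquad\square$$

By Chebyshev's inequality, $J$ is stochastically dominated by a variable $K_0$ with $\mathbf P[K_0\ge j]=\min(1,C_1/j^2)$ for $j\geq 1$. We take $C_1\ge1$, so that $C_2=\mathbf E[K_0]$ is a finite absolute constant and $C_2\ge1$. We now apply this to a block, writing $\ell=2+\log(1/\gamma)$.

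LEMMA 7. *Let $L\ge2$ and $\varepsilon=4\ell\tau^{L-2}\le1/2$. If $M\ge1$ is an integer with $M\varepsilon^2\le1/\ell$, then there is an exact update with $M$ outputs and mean demand $C_2/\gamma$.*

PROOF. Let $\pi_1$ and $\pi_L$ be the first and last marginals of $\pi$ in (4). The joint law of these two coordinates is proportional to $g_1(dx')Q(x',z)g_L(dz)$, where

$$Q(x',z)=\int k_2(x',z_2)g_2(dz_2)\cdots g_{L-1}(dz_{L-1})k_L(z_{L-1},z),$$

and $Q=k_2$ if $L=2$. Its density with respect to $\pi_1\otimes\pi_L$ is

$$1+D(x',z)=\frac{\iint Q(x',z)Q(x'',z')\,g_1(dx'')g_L(dz')}{\iint Q(x',z')Q(x'',z)\,g_1(dx'')g_L(dz')}.$$

By (5), $d(Q(x',\cdot),Q(x'',\cdot))\le2\tau^{L-2}\log(1/\gamma)\le\varepsilon/2$. Therefore $|D|\le e^{\varepsilon/2}-1\le\varepsilon$. Also, $\int D(x',z)\pi_L(dz)=0$ for every $x'$.

Define

$$\beta(x)=\int k_1(x,x')\pi_1(dx')\in[\gamma,1],\qquad\xi(x,z)=\int D(x',z)\frac{k_1(x,x')}{\beta(x)}\pi_1(dx'),$$

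and let $\tilde f(dx)\propto\beta(x)f(dx)$. Then $|\xi|\le\varepsilon$ and $\int\xi(x,z)\pi_L(dz)=0$. Moreover, by (4),

$$\Phi(f)(dz)=(1+\xi(\tilde f,z))\,\pi_L(dz).$$

To verify (11) with $\nu=\pi_L$, define $A$ on $E^M$ by

$$e^{\ell A(z)}=\frac1\gamma\int\exp\Big(\ell\,\Big|\sum_{i=1}^MD(x',z_i)\Big|\Big)\pi_1(dx').$$

The function $k_1(x,\cdot)/\beta(x)$ is a probability density with respect to $\pi_1$ and is bounded by $1/\gamma$. So the first part of (11) follows from Jensen's inequality. Hoeffding's bound for the moment generating function gives

$$\int e^{\ell A}\,d\pi_L^{\otimes M}\le\frac2\gamma\, e^{\ell^2M\varepsilon^2/2}\le e^{3\ell/2}.$$

Since $\ell\ge2$, this implies the second part.

By Lemma 6 and the coupling of Section 2.3, we obtain $M$ i.i.d. draws from $\Phi(f)$ out of $K_0$ draws from $\tilde f$. Each draw from $\tilde f$ is generated from $f$ by accept–reject with acceptance probability $\beta\ge\gamma$. The total demand is thus the sum of $K_0$ independent geometric variables with mean $1/\gamma$. Its law does not depend on the block or on the likelihoods. □

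THEOREM 4. *There are absolute constants $c_0,C_0>0$ with the following property. If $L\ge2$ and*

$$\tau^{2L-4}\le\frac{c_0\,\gamma}{(2+\log(1/\gamma))^3}, \tag{12}$$

*then every model with mixing ratio $\gamma$ has, for every $N\ge1$, an exact filter with period $L$ that releases $N$ particles and satisfies $\mathbf E[N_t]\le2N+C_0/\gamma$. Moreover, as $\gamma\to0$,*

$$L^*(\gamma)=\frac{\log(1/\gamma)+O(\log\log(1/\gamma))}{4\gamma}.$$

PROOF. Take $c_0=1/(48C_2)$. With $\varepsilon$ as in Lemma 7, condition (12) says that $1/(\ell\varepsilon^2)\ge3C_2/\gamma$. Hence $\varepsilon\le1/2$, and the integer part $M$ of $1/(\ell\varepsilon^2)$ is at least $2C_2/\gamma$.

For $m$ outputs, we use $\lceil m/M\rceil$ independent copies of the update in Lemma 7 and discard the surplus. The mean demand is at most $m/2+C_2/\gamma$. Lemma 1 now gives the filter, with $C_0=2C_2$.

Combining this with Lemma 5, we find

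$$\frac{\log(1/(16\gamma))}{2\log(1/\tau)}\le L^*(\gamma)\le3+\frac{\log(\ell^3/(c_0\gamma))}{2\log(1/\tau)} .$$

The last claim follows because $2\log(1/\tau)=4\gamma+O(\gamma^3)$. □

4.3. *What remains open.* Theorem 4 concerns memory and not computing time. Its update uses the functions $\beta$, $\xi$ and $A$, which are integrals over the block. We do not know whether the constant $1/4$ can be attained with polynomially many operations in the sense of Theorem 2.

Theorem 3 does not decide the case $\gamma=1/2$ for filters that release no particles. It also uses an infinite state space. Lemma 5 shows that period one already fails for two states when $\gamma\le1/20$, but we have not determined the threshold for finite state spaces.

## REFERENCES

[1] Anand, K. and Jerrum, M. (2022). Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.* **51** 1280–1295.

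[2] Andrieu, C., Chopin, N., Doucet, A. and Rubenthaler, S. (2012). Perfect simulation for the Feynman–Kac law on the path space. arXiv:1210.0376.

[3] Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. In *Proc. 37th International Conference on Machine Learning*.

[4] Beskos, A., Papaspiliopoulos, O. and Roberts, G. O. (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli* **12** 1077–1098.

[5] Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* **85** 219–227.

[6] Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **37** 155–194.

[7] Deligiannidis, G., Doucet, A. and Rubenthaler, S. (2020). Ensemble rejection sampling. arXiv:2001.09188.

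[8] Ferrari, P. A., Fernández, R. and Garcia, N. L. (2002). Perfect simulation for interacting point processes, loss networks and Ising models. *Stochastic Process. Appl.* **102** 63–88.

[9] Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. and Krishnamurthy, A. (2026). Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.

[10] Gordon, N. J., Salmond, D. J. and Smith, A. F. M. (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F* **140** 107–113.

[11] Hürzeler, M. and Künsch, H. R. (1998). Monte Carlo approximations for general state-space models. *J. Comput. Graph. Statist.* **7** 175–193.

[12] Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4** 213–219.

[13] Kendall, W. S. and Møller, J. (2000). Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. *Adv. in Appl. Probab.* **32** 844–865.

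[14] Künsch, H. R. (2005). Recursive Monte Carlo filters: Algorithms and theoretical analysis. *Ann. Statist.* **33** 1983–2021.

[15] Lee, A., Doucet, A. and Łatuszyński, K. (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.

[16] Le Gland, F. and Oudjane, N. (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.* **14** 144–187.

[17] Murdoch, D. J. and Green, P. J. (1998). Exact sampling from a continuous state space. *Scand. J. Statist.* **25** 483–502.

[18] Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* **15** 93–115.

[19] Neal, R. M. (2003). Markov chain sampling for non-linear state space models using embedded hidden Markov models. Technical report, Univ. Toronto.

[20] Whiteley, N. and Lee, A. (2014). Perfect sampling for nonhomogeneous Markov chains and hidden Markov models. arXiv:1410.4462.
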